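# Bandit Smooth Convex Optimization: The Computation-Regret Tradeoff against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

For bandit convex optimization with smooth losses on the $d$-dimensional ball, gradient methods use $O(d)$ operations per round and have regret of order $T^{2/3}$. Second-order methods have regret $\widetilde O(d^{3/2}\sqrt T)$ against adaptive adversaries and use $O(d^2)$ operations. We prove, in two models of computation, that the extra work is necessary.

Consider 1-Lipschitz, 1-smooth losses, large $d$, a horizon $T\le e^{cd}$, logarithmic precision, and an adversary who sees the learner's past random bits. Suppose that the learner reads $O(k)$ stored vectors per round on average while drawing its action, where $1\le k\le d$, and that all other computation is free. We show that the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ (dT)^{2/3},\ d^2\sqrt{T/k}\Big\}\Big),$$
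and that this rate is attained with $O(kd)$ operations per round on average. If no round reads more than $d/\mathrm{polylog}(dT)$ vectors, the last term disappears. The three-term lower bound also holds against an adversary who sees only past actions, provided that the learner builds its actions from Gaussian and coordinate vectors with $k$ vector operations per round.

## 1 Introduction

In bandit convex optimization, a learner repeatedly picks a point $y_t$ in a convex set $K\subset\mathbb R^d$, while an adversary picks a convex loss $f_t$. The learner pays $f_t(y_t)$ and observes only this number. Its regret after $T$ rounds is the amount by which its total loss exceeds that of the best fixed point.

The earliest algorithms perturb a center at random, turn the observed loss into a gradient estimate, and take a first-order step. On the Euclidean ball they use $O(d)$ operations per round. Their regret is $O(\sqrt d\,T^{3/4})$ for Lipschitz losses (Flaxman et al. [8]) and $\widetilde O((dT)^{2/3})$ for smooth losses (Saha and Tewari [19]). Dekel, Eldan and Koren [7] proposed to improve the exponent $2/3$ to $5/8$ by averaging the estimates over a window. Hu et al. [12] showed that such an improvement cannot follow from the bias and variance of the estimates alone.¹ Their lower bound concerns an abstract gradient oracle, and does not restrict an algorithm that sees function values.

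Regret of order $\sqrt T$ was eventually obtained by more expensive methods [6, 9]. Bakhtiari et al. [4] proved the bound $\widetilde O(d^{3/2}\sqrt T)$ against adaptive adversaries, and He and Zhang [11] attain it with $O(d^2)$ operations per round. In the other direction, Rajaraman and Han [18] proved a lower bound of order $\min\{T,\sqrt d\,T^{3/4},d^{4/3}\sqrt T\}$, and Loginov et al. [14] extended their construction to smooth stochastic optimization. A lower bound of order $d^{3/2}\sqrt T/\log d$ for $T\ge d^{10}$ appears in [17], as reported in [11]. These bounds are statistical. They leave open whether a method as cheap as gradient descent can have the regret of the second-order methods.

We show that against an adaptive adversary it cannot, in two models of computation. Our results hold on the ball, for large $d$ and $T\le e^{cd}$. For 1-Lipschitz, 1-smooth losses and logarithmic precision, they say the following.

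- Suppose the adversary sees past random bits, as in [4, 11]. A learner that reads $k$ stored vectors per round on average has regret $\widetilde\Omega(\min\{T,(dT)^{2/3},d^2\sqrt{T/k}\})$. This is tight for $1\le k\le d$. In particular, the cost of [11] is optimal in this model up to logarithmic factors, once $T$ exceeds $d^5$ by a polylogarithmic factor.
- Against the same kind of adversary, a learner that never reads more than $d/\mathrm{polylog}(dT)$ vectors in a round has regret $\Omega(\min\{T,(dT)^{2/3}\})$. This covers the algorithm of [7] with every choice of window, weights and barrier.
- The first lower bound also holds when the adversary sees only past actions, for learners that build their actions with $k$ vector operations per round.

The learner may store full matrices and process its feedback without any time limit. What is expensive is drawing an unpredictable action of the right shape. We prove no lower bound for oblivious adversaries, or for unrestricted random-access programs (see Section 2.3).

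The main difficulty is that a learner with a large memory can store a basis of good directions and play a random one. For linear losses this already gives $\sqrt T$ regret [1]. We show that convex losses defeat it. The adversary lists $e^{cd}$ likely actions and takes the optimal transport potential between this list and a Gaussian. The potential has a large subdifferential at every listed point, so a hidden minimizer can be added with almost no effect on the values near the list. A second component limits the information in every other action, and it moves with the learner's posterior distribution.

Three ingredients have earlier sources. Hiding a minimizer by a convex hull goes back to Bakhtiari et al. [5]. Masking a signal by a soft maximum with a distance function is used in [18]. Our argument that short descriptions cannot match a random subspace follows the memory lower bound of Marsden et al. [15].

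## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides only powers of $\log(dT)$.

### 2.1 Smooth Bandit Convex Optimization

Let $K=\mathbb B$ and $1\le H\le\infty$. Each loss $f_t:\mathbb R^d\to\mathbb R$ is convex, 1-Lipschitz and $H$-smooth, and maps $K$ into $[0,1]$. The value $H=\infty$ imposes no smoothness.

The learner receives i.i.d. random seeds $\xi_1,\xi_2,\dots$, each containing as much randomness as it wants. The history is $\mathcal H_t=(\xi_s,f_s(y_s))_{s\le t}$, and the action $y_t\in K$ is a function of $(\mathcal H_{t-1},\xi_t)$.

An *adaptive* adversary chooses $f_t$ from $\mathcal H_{t-1}$ and its own randomness, without seeing $\xi_t$. It is *action-adaptive* if it uses only $y_1,\dots,y_{t-1}$ and its own randomness. The regret is
$$\mathcal R(T)=\max_{x\in K}\ \mathbb E\Big[\sum_{t=1}^T f_t(y_t)-f_t(x)\Big].$$
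A lower bound on $\mathcal R(T)$ also applies to the expected regret against the best point in hindsight.

### 2.2 First and Second Order Algorithms

The algorithms that we need play a point $x_t+A_tu_t$, or its radial projection. Here $x_t$ and $A_t$ depend on the history, and $u_t$ has a fixed, bounded, rotation-invariant distribution. Define
$$\mathcal G=\min\big\{T,\ \sqrt d\,T^{3/4},\ H^{1/3}(dT)^{2/3}\big\}.$$

**Theorem 1** (Flaxman et al. [8], Saha and Tewari [19]). *Regret $\widetilde O(\mathcal G)$ is attainable with $O(d)$ operations per round.*

For [19] we use the barrier $-\log(1-\|x\|^2)$, so $A_t$ is a multiple of the identity plus a rank-one matrix. Both analyses use only the conditional mean and the boundedness of the feedback. They therefore bound $\mathcal R(T)$ against adaptive adversaries, and they allow unbiased feedback in $[0,1]$.

**Theorem 2** (He and Zhang [11, Algorithm 1 and Theorem 6]). *On a ball of radius $R$, there is an algorithm that uses $O(d^2)$ operations per round and has regret $\widetilde O(d^{3/2}\sqrt T)$ with probability $1-1/T$. This holds for adaptively chosen convex losses with values in $[0,1]$, and allows centered subgaussian noise. Its action is the radial projection of $x_t+A_tu_t$ onto a concentric ball of radius at least $R/2$.*

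### 2.3 Two Models of Computation

Both models have a word size $w\ge\log_2 d$. The case of interest is $w=O(\log(dT))$.

**Table learners.** Before each round, the learner performs an arbitrary computation on its entire history and writes a table of at most $2^w$ cells. A cell holds $dw$ bits, enough for one vector. A fixed procedure, the *sampler*, then receives $\xi_t$, reads cells adaptively, and outputs $y_t$. The sampler has unlimited computing power and may depend on $d,T,H$, but it sees the history only through the table. We charge only for the cells that it reads.

This is the cell-probe model with vector-sized cells. It includes the following learners.

- An algorithm that computes its action by $k$ operations on stored vectors reads $O(k)$ cells, even if it selects those vectors at random.
- Suppose the action is computed from the seed by a straight-line program with $\tau\le 2^w$ instructions and $w$-bit constants. The program fits in $O(1+\tau/d)$ cells, and the sampler can interpret it. The program may depend on the history, and the seed may select it among those in the table. This covers sparse, low-rank and fast-transform perturbations.
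- The algorithms of [7, 19], with $x_t$ stored to $w$ bits per coordinate, read one cell, since $A_t$ is a fixed function of $x_t$.

The model gives no time lower bound for a program that makes about $d$ or more scattered single-word reads at seed-dependent addresses. Adaptivity is also essential here: against an oblivious adversary, a table learner can draw its action one round early.

**Vector learners.** The learner has $2^w$ vector registers, initially zero, and a private sequence of independent standard Gaussian vectors. An instruction does one of four things:

- it loads a coordinate vector into a register;
- it loads the next Gaussian vector into a register;
- it stores $\alpha v+\beta v'$, where $v,v'$ are registers and $\alpha,\beta$ belong to a fixed set of $2^w$ reals;
- it plays a register.

The learner chooses its instructions by an arbitrary computation, which may use private randomness and inspect all the Gaussian vectors. We charge only for instructions. This learner may prepare actions in secret, long before it plays them.

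### 2.4 Gaussian Inequalities

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $n$, and let $\gamma$ be the centered Gaussian measure on $V$ with covariance $I/n$. Besides standard tail bounds, we use four facts.

**(G1)** For closed $A\subseteq V$, we have $\gamma(A)\,\gamma\{\theta:\operatorname{dist}(\theta,A)>s\}\le e^{-ns^2/4}$ [16].

**(G2)** For bounded Lipschitz $g$, we have $\operatorname{Ent}_\gamma(g^2)\le\frac2n\int\|\nabla g\|^2d\gamma$ [10].

**(G3)** Let $u$ be standard Gaussian. If $\mathbb E\sup_{z\in Z}u\cdot z\le a$, then $Z$ is covered by $\exp(Ca^2/\rho^2)$ balls of radius $\rho$. This is Sudakov's inequality [20].

**(G4)** A Gaussian vector in $\mathbb R^\ell$ with covariance $\beta^2I$ and any mean has norm below $e^{-5/2}\beta\sqrt\ell$ with probability at most $e^{-2\ell}$. To see this, bound the density by its maximum and the volume of the unit ball by $(2\pi e/\ell)^{\ell/2}$.

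## 3 Main Results

In all our lower bounds, $c$ is a sufficiently small absolute constant, $d\ge1/c$ and $2\le T\le e^{cd}$. The domain and losses are those of Section 2.1.

**Theorem 3.** *Consider a table learner, and call a round heavy if the sampler reads more than $cd/(w\log T)$ cells. Suppose that the expected number of heavy rounds is at most $N$ against every adaptive adversary. Then some adaptive adversary forces*
$$\mathcal R(T)\ \ge\ c\min\Big\{\mathcal G,\ \frac{d^{3/2}\,T}{\sqrt{N\log T}}\Big\}.$$
*In particular, a learner with no heavy rounds has regret at least $c\,\mathcal G$. A learner whose expected total number of reads is always at most $kT$ has regret*
$$\Omega\Big(\min\Big\{\mathcal G,\ \frac{d^2}{\log T}\sqrt{\frac{T}{kw}}\Big\}\Big).$$

**Theorem 4.** *Against any vector learner that always executes at most $kT$ instructions, some action-adaptive adversary forces*
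$$\mathcal R(T)\ \ge\ c\min\Big\{\mathcal G,\ d^2\sqrt{\frac{T}{kw\log T}}\Big\}.$$

The matching upper bound calls a second-order method on a random fraction $k/d$ of the rounds. It counts all arithmetic, including the computation that our lower bounds give away.

**Theorem 5.** *For every $d,T$ and $1\le k\le d$, there is an algorithm that uses $O(kdT)$ arithmetic operations on real numbers and has regret $\widetilde O(\min\{\mathcal G,d^2\sqrt{T/k}\})$ against adaptive adversaries. A table learner with $w=O(\log(dT))$ attains the same regret with $O(kT)$ reads.*

Our method also bounds the amount of randomness that a learner needs.

**Theorem 6.** *Suppose that, given any history, the learner's next action takes at most $e^{d/1000}$ values. Then some adaptive adversary forces $\mathcal R(T)\ge c\min\{T,\sqrt{Hd}\,T^{3/4}\}$.*

Thus, for $H=\infty$ and these horizons, a learner that draws $d/1000$ random bits per round has linear regret, whatever its running time. For linear losses, $O(\log d)$ bits per round suffice [1].

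## 4 Analysis

In the lower bound proofs we dilate the domain to $K=2\mathbb B$. The losses must then be $\frac12$-Lipschitz and $\frac H4$-smooth.

All three lower bounds rest on the adversary's ability to predict the learner. Fix a subspace $V$ of dimension $n\ge d/2$ and parameters $r>0$ and $\delta\ge0$. A *forecast* maps each history $\mathcal H_{t-1}$ to a set $Q_t$ of at most $e^{n/1000}$ points. Round $t$ is a *miss* if
$$\operatorname{dist}(y_t,V)\le7r\qquad\text{and}\qquad\operatorname{dist}(y_t,Q_t)>\delta .$$

Our main lemma makes no computational assumption.

**Lemma 7.** *There is a constant $c_0>0$ with the following property. Let $0<\sigma\le r\le c_0$, and suppose that a forecast has at most $S$ misses in expectation against every adaptive adversary. If*
$$\epsilon\le c_0\min\{r,Hr^2,H\sigma\},\qquad \epsilon^2\Big[T(\delta+\sigma)^2+S\Big(r^2+\frac{\log T}{d}\Big)\Big]\le c_0d^2, \tag{1}$$
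*then some adaptive adversary forces $\mathcal R(T)\ge\epsilon T/8$. If the forecast depends only on past actions, this adversary is action-adaptive.*

The next two lemmas show that cheap learners can be forecast.

**Lemma 8.** *Let $0<r\le1$, $\delta=1400r$ and $k_0w\log(5/r)\le d/24000$. For every table learner there are a subspace $V$ of dimension $\lceil d/2\rceil$ and a forecast such that*
$$\mathbb E[\text{number of misses}]\le1+\mathbb E[\text{number of rounds with more than }k_0\text{ reads}].$$

**Lemma 9.** *Let $\delta=1400r$ and $\dim V=\lceil d/2\rceil$. Every vector learner with at most $kT$ instructions has a forecast that depends only on past actions and has at most $CwkT/d$ misses in expectation.*

*Proof of Theorems 3 and 4.* Given $0<S\le2T$, set
$$\epsilon=c_1\min\Big\{\frac{\mathcal G}{T},\frac{d^{3/2}}{\sqrt{S\log T}}\Big\},\qquad r=\sigma=\max\Big\{\frac{\epsilon}{c_0},\sqrt{\frac{\epsilon}{c_0H}}\Big\},\qquad\delta=1400r .$$
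By the definition of $\mathcal G$,
$$\epsilon^2Tr^2\le\frac{\epsilon^4T}{c_0^2}+\frac{\epsilon^3T}{c_0H}\le\Big(\frac{c_1^4}{c_0^2}+\frac{c_1^3}{c_0}\Big)d^2 .$$
Hence $r\le c_0$ and Eq. (1) holds when $c_1$ is a small enough constant. Also $\log(5/r)\le C\log T$.

For Theorem 3, take $S=\min\{N,T\}+1$ and apply Lemma 8 with $k_0=cd/(w\log T)$, followed by Lemma 7. Replacing $N+1$ by $N$ in the result costs only a constant, because $d^{3/2}/\sqrt{\log T}\ge1$. The last claim of the theorem follows by taking $N=kT/k_0$.

For Theorem 4, take $S=\min\{T,CwkT/d\}$ and apply Lemmas 9 and 7. $\square$

The choice $Q_t=\emptyset$ and $S=T$ shows that every learner, with no restriction on computation, has regret $\Omega(\min\{\mathcal G,d^{3/2}\sqrt{T/\log T}\})$.

*Proof of Theorem 6.* We may assume $H\le\sqrt T$. Take $V=\mathbb R^d$, and let $Q_t$ be the set of possible actions, so that $\delta=S=0$. Then Eq. (1) holds with $r=c_0$, $\sigma=\epsilon/(c_0H)$ and $\epsilon=c_0^3\min\{1,\sqrt{Hd}\,T^{-1/4}\}$. $\square$

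### 4.1 Proof of Lemma 7

The adversary hides a good point $\theta\sim\gamma$. We first state the three ingredients of the construction. They are proved in the appendix, along with Lemmas 8 and 9 and Theorem 5.

Given a convex function $h$ with $h(0)=0$, the function $\min_{0\le s\le1}\{h(y-s\theta)-s/2\}$ is convex in $y$ and is at most $-1/2$ at $y=\theta$. Its sensitivity to $\theta$ is proportional to the minimizing $s$. The first lemma provides an $h$ for which this $s$ is small near all the points of an exponentially long list.

**Lemma 10.** *Let $Q\subset\mathbb R^d$ satisfy $1\le|Q|\le e^{n/800}$, and let $\sigma>0$. There is a convex, 2-Lipschitz, $(1/\sigma)$-smooth function $h$ with $h(0)=0$ and the following property. For each $y$, outside a set of $\theta$ of $\gamma$-measure at most $3e^{-n/800}$,*
$$h(y-s\theta)-s/2\ \ge\ h(y)\qquad\text{for all } s\ge15(\operatorname{dist}(y,Q)+\sigma). \tag{2}$$

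A miss can be far from the list. We will therefore mask the signal outside a small convex set, which can be covered by a second list. The set must be extended to contain $\theta$, and the second lemma says that the learner is unlikely to notice this extension.

**Lemma 11.** *Let $\mu$ be a probability measure on $V$, and let $p\ge2$. There is a compact convex set $Z\subseteq V\cap\frac1{20}\mathbb B$, containing $0$, with two properties.*

*(i) It is covered by $e^{n/1000}$ balls of radius $\rho=C\sqrt{p/n}$.*

*(ii) For each $y$ there are a unit vector $v$ and a set $D$ with $\mu(D)\le e^{-p}$ such that*
$$\operatorname{dist}\big(y,\operatorname{conv}(Z\cup\{\theta\})\big)=\operatorname{dist}(y,Z)$$
*whenever $\theta\in V\setminus D$, $\|\theta\|\le2$ and $v\cdot\theta\le1/20$.*

The adversary adds to each loss an independent constant $\zeta_t$ with density $\varphi(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. The third lemma bounds the mutual information that passes through this noise. It is a sequential form of a known consequence of the logarithmic Sobolev inequality [2].

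**Lemma 12.** *Suppose that $\theta\sim\gamma$ and that the feedback on round $t$ is $g_t(\theta)+\zeta_t$, where $g_t$ is determined by $(\mathcal H_{t-1},\xi_t)$. If always $\sum_t\operatorname{Lip}(g_t)^2\le\Lambda$, then $I(\theta;\mathcal H_T)\le8\pi^2\Lambda/n$.*

*Proof of Lemma 7.* Let $\psi(x)=\max_{0\le\lambda\le1}\{\lambda x-\lambda^2/2\}$, and define a soft maximum by
$$M(a,b)=a+\psi(b-a)=\max_{0\le\lambda\le1}\big\{(1-\lambda)a+\lambda b-\lambda^2/2\big\}.$$
It is 1-Lipschitz in $a$, and
$$\max\{a,b-\tfrac12\}\le M(a,b)\le\max\{a,b\},\qquad M(a,b)=b-\tfrac12\ \text{ if } b\ge a+1. \tag{3}$$

Set $p=\log(100T)$. For small $c_0$ and $c$, we have $15(8r+\rho)\le1/100$. We describe an ideal game whose feedback depends weakly on $\theta$, and then produce the same feedback with convex losses.

**The ideal game.** Draw $\theta\sim\gamma$. The following objects are defined recursively, as functions of the history.

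Let $\mu_t$ be the posterior law of $\theta$ given $\mathcal H_{t-1}$ in the ideal game, or $\gamma$ if the history has zero likelihood. Let $Z_t$ be the set given by Lemma 11 for $\mu_t$. Add the centers of its cover to $Q_t$, and call the result $Q_t^+$. Let $h_t$ be given by Lemma 10 for $Q_t^+$.

Once the learner has chosen $y_t$, put $\bar b_t=\psi(\operatorname{dist}(y_t,Z_t)/r)-1$. The feedback is $\frac12+\epsilon m_t(\theta)+\zeta_t$, where $m_t$ is defined as follows.

- If $\operatorname{dist}(y_t,Z_t)>7r$, the round is *far*. Set $s_t=0$ and $m_t=\bar b_t-\frac12$.
- Otherwise the round is *near*. Set $s_t=15(\operatorname{dist}(y_t,Q_t^+)+\sigma)$ and
$$m_t(\theta)=M\Big(\min_{0\le s\le s_t}\{h_t(y_t-s\theta)-s/2\},\ \bar b_t\Big).$$
- As an exception, if more than $100S$ of the rounds $1,\dots,t$ are misses, set $s_t=0$ and $m_t=0$.

Since $h_t\le4$ on $K$ and $0\in Z_t$, Eq. (3) gives $-\frac32\le m_t\le2/r$. So the feedback lies in $[0,1]$.

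The function $m_t$ is $2s_t$-Lipschitz. On every near round, $s_t\le15(8r+\rho)\le1/100$. On a near round that is not a miss, $s_t\le15(\delta+\sigma)$, because $Z_t\subseteq V$. Lemma 12 and Eq. (1) now give
$$I(\theta;\mathcal H_T)\le\frac{C\epsilon^2}{n}\Big[T(\delta+\sigma)^2+S(r+\rho)^2\Big]\le Cc_0n. \tag{4}$$

**Two unlikely events.** Let $v_t,D_t$ be given by Lemma 11(ii) for $y_t$.

Let $\mathcal E_1$ be the event that $\|\theta\|>2$, or that on some round $v_t\cdot\theta>1/20$, or that on some round Eq. (2) fails for $(h_t,Q_t^+,y_t)$. For each fixed history, the corresponding set of $\theta$ has $\gamma$-measure at most $5Te^{-n/800}\le e^{-n/1000}$. Apply data processing to the joint law of $(\theta,\mathcal H_T)$ and the product of its marginals. With Eq. (4), this gives
$$\Pr(\mathcal E_1)\le\frac{I(\theta;\mathcal H_T)+\log2}{n/1000}\le\frac1{100}.$$

Let $\mathcal E_2$ be the event that $\theta\in D_t$ for some $t$. The conditional law of $\theta$ given $(\mathcal H_{t-1},\xi_t)$ is $\mu_t$. Hence $\Pr(\mathcal E_2)\le Te^{-p}=1/100$.

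**The real game.** The adversary draws $\theta\sim\gamma$. If $\|\theta\|>2$, it plays constant losses. Otherwise it computes $Z_t$ and $h_t$ by applying the functions above to the real history, and plays
$$f_t=\tfrac12+\zeta_t+\epsilon F_t,\qquad F_t(y)=M(a_t(y),b_t(y)),$$
where
$$a_t(y)=\min_{0\le s\le1}\{h_t(y-s\theta)-s/2\},\qquad b_t(y)=\psi\Big(\frac{\operatorname{dist}(y,\operatorname{conv}(Z_t\cup\{\theta\}))}{r}\Big)-1 .$$

These losses are admissible. The function $a_t$ is a partial minimum of a jointly convex function, so it is convex, and it is 2-Lipschitz. It is $(1/\sigma)$-smooth because $a_t-\|\cdot\|^2/(2\sigma)$ is a minimum of concave functions. The function $b_t+1$ is a Moreau envelope of a scaled distance to a convex set. It is convex, $(1/r)$-Lipschitz and $(1/r^2)$-smooth.

The formula for $M$ shows that $F_t$ is convex, and that $\nabla F_t=(1-\lambda)\nabla a_t+\lambda\nabla b_t$ with $\lambda=\psi'(b_t-a_t)$. So $F_t$ is $(1/r)$-Lipschitz and $C(1/\sigma+1/r^2)$-smooth, with values in $[-\frac32,2/r]$ on $K$. The first condition in Eq. (1) now gives the required range, Lipschitz constant and smoothness of $f_t$.

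Since $a_t(\theta)\le-\frac12$ and $b_t(\theta)=-1$, we also have
$$F_t(\theta)\le-\tfrac12. \tag{5}$$

If the forecast depends only on past actions, then by induction $\mu_t,Z_t,h_t$ depend only on past actions and their losses. In that case the adversary is action-adaptive.

**Coupling the games.** Run both games with the same $\theta$, seeds and noise. Let $\mathcal E_3$ be the event that the real game has more than $100S$ misses. By Markov's inequality, $\Pr(\mathcal E_3)\le1/100$.

Outside $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$, we show by induction that the histories coincide and that $F_t(y_t)=m_t(\theta)\ge-\frac14$. If the histories agree before round $t$, then the actions agree and the exception does not apply. By Lemma 11, $b_t(y_t)=\bar b_t$.

- On a far round, $\bar b_t\ge5.5$ and $a_t(y_t)\le h_t(y_t)\le4$. Eq. (3) gives $F_t(y_t)=\bar b_t-\frac12=m_t(\theta)\ge5$.
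- On a near round, Eq. (2) shows that the minimum defining $a_t(y_t)$ is attained at some $s\le s_t$, so $F_t(y_t)=m_t(\theta)$. For such $s$ we have $\|y_t-s\theta\|\le\frac1{20}+7r+2s_t\le0.08$. Hence $F_t(y_t)\ge-0.16-s_t/2\ge-\frac14$.

By Eq. (5), on this event the learner loses at least $\epsilon/4$ more than $\theta$ on every round. On the complement, which has probability less than $1/10$, the difference is at least $-\epsilon$, because $F_t\ge-\frac32$. The expected total difference is therefore at least $(\frac9{10}\cdot\frac14-\frac1{10})\epsilon T=\epsilon T/8$. Fixing a value $\theta\in K$ that attains at least this average completes the proof. $\square$

## Footnotes

¹ The proof of Lemma 11 in [7] replaces an estimate $\hat g_{t-i}$ by its conditional mean inside an inner product with $x_t$, although $x_t$ depends on that estimate. We use no result of [7].

## References

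[1] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[2] E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

[4] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[5] A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.

[6] S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. Journal of the ACM, 2021.

[7] O. Dekel, R. Eldan, and T. Koren. Bandit smooth convex optimization: Improving the bias-variance tradeoff. NIPS, 2015.

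[8] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[9] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

[10] L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics, 1975.

[11] L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

[12] X. Hu, Prashanth L.A., A. György, and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016.

[13] N. Littlestone and M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

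[15] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[16] B. Maurey. Some deviation inequalities. Geometric and Functional Analysis, 1991.

[17] mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, 2026.

[18] N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[19] A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS, 2011.

[20] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

# A Proofs

Throughout, $\ell=\lfloor d/2\rfloor$. In the lower bounds $d$ is large, so $\ell\ge0.4d$.

## A.1 Proof of Lemma 8

We first choose a subspace that no distribution in a given family can follow in many directions.

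**Lemma 13.** *For any family of at most $e^B$ distributions on $\mathbb R^d$, there is a subspace $V$ of dimension $d-\ell$ with the following property. Each $\nu$ in the family has a subspace $E_\nu$ of dimension at most $5B/d$ such that*
$$\nu\{y:\operatorname{dist}(y,E_\nu)>100\operatorname{dist}(y,V)\}\le e^{-\ell}.$$

*Proof.* Let $W$ be an $\ell\times d$ matrix of independent standard Gaussians, and let $V=\ker W$. Call $y$ *exceptional* for a subspace $E$ if $\|Wy\|<e^{-5/2}\sqrt\ell\operatorname{dist}(y,E)$.

Put $j=\lceil(B+1)/\ell\rceil$. Draw $y_1,\dots,y_j$ independently from $\nu$, and let $E_i$ be the span of the first $i$. Let $p_\nu(W)$ be the probability, given $W$, that every $y_i$ is exceptional for $E_{i-1}$.

Given the points and $Wy_1,\dots,Wy_{i-1}$, the vector $Wy_i$ is Gaussian with covariance $\operatorname{dist}(y_i,E_{i-1})^2I$. By (G4), $\mathbb E\,p_\nu(W)\le e^{-2\ell j}$. By Markov's inequality and a union bound, $p_\nu(W)<e^{-\ell j}$ holds for all $\nu$ with probability at least $1-1/e$. Also $\|W\|\le4\sqrt d$ with probability at least $1/2$. Fix a full-rank $W$ with both properties.

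For each $\nu$, some subspace $E_\nu$ of dimension less than $j$ has exceptional mass below $e^{-\ell}$. Otherwise we would have $p_\nu(W)\ge e^{-\ell j}$. Every point that is not exceptional for $E_\nu$ satisfies
$$\operatorname{dist}(y,E_\nu)\le4e^{5/2}\sqrt{d/\ell}\,\operatorname{dist}(y,V)\le100\operatorname{dist}(y,V).$$
Finally, $\dim E_\nu<(B+1)/\ell$. If this dimension is nonzero, then $B\ge1$ and it is at most $2B/\ell\le5B/d$. $\square$

*Proof of Lemma 8.* For a sequence $z$ of at most $k_0$ cell contents, let $Y_z(\xi)$ be the sampler's output on seed $\xi$ when its successive reads return the entries of $z$. Set $Y_z(\xi)=0$ if the sampler does not stop after exactly these reads. There are at most $e^{2dwk_0}$ such sequences. Apply Lemma 13 to the laws of the $Y_z$, obtaining $V$ and subspaces $E_z$ of dimension at most $10wk_0$.

Let $\mathcal Z_t$ be the set of sequences of at most $k_0$ contents that occur in the table of round $t$. It is determined by $\mathcal H_{t-1}$ and has at most $e^{2wk_0}$ elements. Let $Q_t$ be the union, over $z\in\mathcal Z_t$, of an $r$-net of $E_z\cap K$. Then
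$$\log|Q_t|\le2wk_0+10wk_0\log(5/r)\le n/1000 .$$

The seed $\xi_t$ is independent of $\mathcal Z_t$. So, except with probability $|\mathcal Z_t|e^{-\ell}\le1/T$, every $z\in\mathcal Z_t$ satisfies
$$\operatorname{dist}(Y_z(\xi_t),E_z)\le100\operatorname{dist}(Y_z(\xi_t),V).$$
Suppose that this holds and that the round has at most $k_0$ reads. Then $y_t=Y_z(\xi_t)$ for some $z\in\mathcal Z_t$. If $\operatorname{dist}(y_t,V)\le7r$, it follows that $\operatorname{dist}(y_t,Q_t)\le701r$, so the round is not a miss. Summing over $t$ proves the lemma. $\square$

## A.2 Proof of Lemma 9

*Proof.* A *program* is a sequence of at most $kT$ instructions, of which exactly $T$ play a register. An instruction is described by $7w$ bits, so there are at most $e^B$ programs, where $B=6wkT$.

Fix a program $P$ and run it on the learner's Gaussian sequence. Each output $y_t^P$ is a fixed vector plus a linear combination of the Gaussian vectors with fixed scalar coefficients. Applying Gram-Schmidt to these coefficient sequences gives
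$$y_t^P=c_t^P(y_1^P,\dots,y_{t-1}^P)+\beta_t^Pu_t^P .$$
Here $c_t^P$ is a fixed affine map and $\beta_t^P\ge0$ is a fixed number. When $\beta_t^P>0$, the vector $u_t^P$ is standard Gaussian and independent of the earlier outputs.

Call round $t$ *atypical* for $P$ if $\|y_t^P-c_t^P\|>100\operatorname{dist}(y_t^P,V)$. This requires either $\|u_t^P\|>4\sqrt d$ or $\operatorname{dist}(y_t^P,V)<0.04\,\beta_t^P\sqrt d$. By (G4), applied in $V^\perp$, its probability given the earlier outputs is at most $e^{-9d/2}+e^{-2\ell}\le e^{-\ell}$.

The number $J_P$ of atypical rounds therefore satisfies $\mathbb E\,e^{\ell J_P}\le2^T$. It follows that
$$\mathbb E\max_PJ_P\le\frac1\ell\log\sum_P\mathbb E\,e^{\ell J_P}\le\frac{B+T}{\ell}. \tag{6}$$

The forecast is a list version of the weighted majority algorithm [13]. Let $\lambda=e^{-n/1000}$, and give every program initial weight one. On round $t$, evaluate each $c_t^P$ at the learner's past actions. Call a point $y$ *popular* if the programs with $\|c_t^P-y\|\le700r$ carry at least a fraction $\lambda$ of the total weight.

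Let $Q_t$ be a maximal set of popular points at pairwise distances greater than $1400r$. These points are supported by disjoint sets of programs, so $|Q_t|\le1/\lambda$. By maximality, the action in a miss is not popular.

After each miss, multiply by $\lambda$ the weight of every program with $\|c_t^P-y_t\|>700r$. The total weight is then multiplied by at most $2\lambda$. The program $P^\star$ that the learner ends up executing is penalized only on its atypical rounds. If there are $m$ misses, we get $\lambda^{J_{P^\star}}\le e^B(2\lambda)^m$, and so $m\le C(J_{P^\star}+B/d)$. Eq. (6) completes the proof. $\square$

## A.3 Proof of Lemma 10

*Proof.* The function that we construct depends only on the projection of its argument onto $V$. Projection does not increase distances, so we may assume that $Q\subset V$ and $y\in V$.

For numbers $(\alpha_q)_{q\in Q}$, define on $V$
$$\phi(g)=\max_{q\in Q}\{g\cdot q-\alpha_q\},\qquad U_q=\{g\in V:\phi(g)=g\cdot q-\alpha_q\}.$$
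The numbers can be chosen so that $\gamma(U_q)=1/|Q|$ for all $q$, as in [3]. Indeed, $\int\phi\,d\gamma\ge\max_q(-\alpha_q)$, so this integral attains its minimum on the hyperplane $\sum_q\alpha_q=0$. Ties have measure zero, so its partial derivatives are $-\gamma(U_q)$. At the minimum they are all equal.

Define
$$h_0(x)=\max_{g\in V,\ \|g\|\le2}\Big\{g\cdot x-\phi(g)-\frac\sigma2\|g\|^2\Big\},\qquad h=h_0-h_0(0).$$
The function $h_0$ is convex and 2-Lipschitz. It is $(1/\sigma)$-smooth, being the conjugate of a $\sigma$-strongly convex function. Also $h_0(q)\le\alpha_q$ for every $q\in Q$.

Let $q$ be a point of $Q$ nearest to $y$. By (G1), except with probability $|Q|e^{-n/400}\le e^{-n/800}$, there is a $g\in U_q$ with $\|g+\theta\|\le0.1$. Except with probability $2e^{-n/800}$, we have $0.9\le\|\theta\|\le1.1$. When both hold, $\|g\|\le1.2$ and $g\cdot\theta\le-0.72$. Using this $g$ in the definition of $h_0$ gives, for every $s\ge0$,
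$$h_0(y-s\theta)\ \ge\ \alpha_q+g\cdot(y-q)+0.72s-\sigma\ \ge\ h_0(y)-3.2\|y-q\|+0.72s-\sigma .$$
If $s\ge15(\|y-q\|+\sigma)$, then $0.22s\ge3.2\|y-q\|+\sigma$. This proves Eq. (2). $\square$

## A.4 Proof of Lemma 11

*Proof.* Consider the seminorm
$$\omega(g)=e\Big(\int_{\|\theta\|\le2}|g\cdot\theta|^p\,d\mu(\theta)\Big)^{1/p}.$$
Let $Z^0$ be the compact convex set with support function $\omega$, which is a multiple of an $L_p$ centroid body. It contains $0$, and it lies in $V$ because $\omega$ vanishes on $V^\perp$. Set $Z=Z^0\cap\frac1{20}\mathbb B$.

For standard Gaussian $u$, Jensen's inequality gives $\mathbb E\,\omega(u)\le2e\sqrt p$. Claim (i) follows from (G3).

For (ii), let $z$ be the projection of $y$ onto $Z$. The set $Z^0$ meets the interior of $\frac1{20}\mathbb B$, so the normal cone of $Z$ at $z$ is the sum of the normal cones of the two sets. Hence $y-z=g+\lambda v$, where $g\cdot z=\omega(g)$, $\lambda\ge0$, and $v$ is a unit vector with $v\cdot z=1/20$ whenever $\lambda>0$.

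Let $D=\{\theta:\|\theta\|\le2,\ g\cdot\theta>\omega(g)\}$. By Markov's inequality, $\mu(D)\le e^{-p}$. Every $\theta$ as in (ii) satisfies $(y-z)\cdot(\theta-z)\le0$. So $z$ is also the projection of $y$ onto $\operatorname{conv}(Z\cup\{\theta\})$. $\square$

## A.5 Proof of Lemma 12

*Proof.* Write $o_t$ for the feedback. Given $\theta$, the history has density
$$L(\theta)=\prod_{t=1}^T\varphi(o_t-g_t(\theta))$$
with respect to the product of the seed distributions and Lebesgue measure. For a fixed history, $\sqrt L$ is bounded and Lipschitz in $\theta$, since $\sqrt\varphi$ is. Its gradient vanishes almost everywhere on $\{L=0\}$.

The mutual information is the integral of $\operatorname{Ent}_\gamma(L)$ over histories. By (G2),
$$I(\theta;\mathcal H_T)\le\frac1{2n}\,\mathbb E\|\nabla_\theta\log L\|^2=\frac1{2n}\,\mathbb E\Big\|\sum_{t=1}^T\frac{\varphi'(\zeta_t)}{\varphi(\zeta_t)}\nabla g_t(\theta)\Big\|^2 .$$
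The factor $\varphi'(\zeta_t)/\varphi(\zeta_t)$ is independent of $(\theta,\mathcal H_{t-1},\xi_t)$, and has mean zero and second moment $16\pi^2$. The summands are therefore orthogonal, and the expectation is at most $16\pi^2\Lambda$. $\square$

## A.6 Proof of Theorem 5

*Proof.* Here $K=\mathbb B$. If $\mathcal G\le d^2\sqrt{T/k}$, use Theorem 1. Otherwise put $q=k/d$, and note that $qT\ge1$.

We extend the losses radially, as in [9]. Let $\kappa(x)=\max\{1,\|x\|\}$ and $\Pi(x)=x/\kappa(x)$, and define
$$\tilde f(x)=\kappa(x)f(\Pi(x))+2(\kappa(x)-1).$$
The function $\lambda f(x/\lambda)+2(\lambda-1)$ is jointly convex. It increases in $\lambda$ on $\lambda\ge\kappa(x)$, because $f$ is nonnegative and 1-Lipschitz on $K$. So $\tilde f$ is its partial minimum and is convex.

We have $\tilde f=f$ on $K$ and $\tilde f\ge f\circ\Pi$ everywhere. Moreover, $\tilde f\le10$ on $4\mathbb B$, and $\tilde f(x)\ge2$ when $\|x\|\ge2$.

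**The algorithm.** Run the method of Theorem 2 on $4\mathbb B$ with horizon $T_1=\lceil2qT\rceil$. Let $x,A$ be its current parameters. On each round, toss a fresh coin $\chi_t$ with mean $q$.

- If $\chi_t=1$, draw the method's action $a_t$, play $\Pi(a_t)$, and give the method the feedback $\tilde f_t(a_t)/10$.
- If $\chi_t=0$, play the stored point $\Pi(x)$.

After $T_1$ calls, play $0$ until the end. The total cost is $O(dT+d^2T_1)=O(kdT)$.

**Regret.** Let $a^+$ and $a^-$ be the method's actions for the perturbations $u$ and $-u$. Then
$$f_t(\Pi(x))\le\tfrac12\big(\tilde f_t(a^+)+\tilde f_t(a^-)\big).$$
If neither of the points $x\pm Au$ is moved by the method's projection, this follows from convexity. Otherwise one of $a^\pm$ has norm at least 2, and the right side is at least 1.

Let $\mathbb E_t$ condition on the history and on $f_t$, and let $a_t$ denote the action that the method would draw on round $t$. For $x^\star\in K$, as long as calls remain,
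$$\mathbb E_t[f_t(y_t)-f_t(x^\star)]\le\mathbb E_t[\tilde f_t(a_t)-\tilde f_t(x^\star)]=\frac1q\,\mathbb E_t\big[\chi_t(\tilde f_t(a_t)-\tilde f_t(x^\star))\big].$$
The losses passed to the method, padded with zeros up to length $T_1$, form an adaptive sequence. The calls run out with probability at most $e^{-qT/3}$. By Theorem 2,
$$\mathcal R(T)\le\frac{10}{q}\,\widetilde O\big(d^{3/2}\sqrt{T_1}\big)+Te^{-qT/3}=\widetilde O\big(d^2\sqrt{T/k}\big).$$

**Finite precision.** A table learner can run these algorithms exactly between rounds, and round only what it writes in the table. Every action has the form $\Pi(x+Au)$. Its description takes $O(d)$ cells on a call to the second-order method and $O(1)$ cells otherwise, for a total of $O(kT)$ reads.

To round, let $\Lambda$ be the maximum of 1 and the absolute entries of $x$ and $A$. Store $x/\Lambda$, $A/\Lambda$ and $1/\Lambda$ to $C\log(dT)$ bits. With $X=(x+Au)/\Lambda$, the action is $X/\max\{1/\Lambda,\|X\|\}$.

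For the algorithms of Theorem 1, $\Lambda=1$. For that of Theorem 2, $u$ is the projection of a uniform point on $\sqrt{3d}\,\mathbb S^{3d-1}$, so its one-dimensional marginals have bounded density. In either case the denominator is at least $(dT)^{-O(1)}$, except with probability $T^{-2}$. Outside this event, the rounded action is within $T^{-2}$ of the exact one.

Finally, replace each observed loss by a Bernoulli variable with that mean, which Theorems 1 and 2 permit. Since the losses are 1-Lipschitz, the exact and rounded runs can be coupled to receive identical feedback with probability at least $1-2/T$. Their regrets differ by $O(1)$. $\square$
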